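\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\calK}{\mathcal{K}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Rinf}{\mathbb{R}_\infty}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\semk}[1]{\llbracket #1\rrbracket^{\calK}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\st}{\mathrm{state}}
\newcommand{\pzero}{Player~$0$}
\newcommand{\pone}{Player~$1$}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Threshold Games for the Quantitative $\mu$-Calculus]{Threshold Games for
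the Quantitative $\mu$-Calculus on Initialised Linear Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the theorem of Fischer and Kaiser that the value of a quantitative
$\mu$-calculus formula on an initialised linear hybrid system with rational
constants can be recognised as $\pm\infty$ or else approximated to any
precision. Their proof discretises strategies and then invokes an algorithm for
counter parity games. We give a short proof that needs neither step. A parity
game on clock regions compares the value with a threshold, a pumping argument in
a Streett game bounds every finite value, and binary search does the rest. The
running time drops from eightfold to singly exponential, and deciding whether
the value is $\infty$ turns out to be \textsc{Exptime}-complete.
\end{abstract}

\maketitle

\section{Introduction}

A hybrid system couples a finite control with variables that change
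continuously. Classical model checking tells us whether such a variable stays
below a given limit, but often we would like to know how large it can become.
The quantitative $\mu$-calculus \cite{FGK10} expresses questions of this kind.
Its formulae take real or infinite values, with maxima and minima in place of the
Boolean connectives.

Fischer and Kaiser \cite{FK12} showed how to evaluate this logic on linear
hybrid systems that have rational constants and are \emph{initialised}, which
means that a variable is reset whenever its rate changes. One can decide whether
the value of a formula is $\infty$ or $-\infty$, and approximate it arbitrarily
well if it is finite. Their proof has two substantial parts. The first shows
that the players of a model-checking game lose little by keeping all variables
close to integers, which leads to a game with counters. The second is the
solution of counter parity games by Berwanger, Kaiser and Le{\ss}enich
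\cite{BKL12}, which goes through games with imperfect information and imperfect
recall. The resulting algorithm runs in \textsc{8Exptime}, and the true
complexity is left open in \cite{FK12}. We know of no later simplification.

Our proof avoids both parts. Comparing the value with a fixed threshold is a
qualitative problem about clocks, and the usual regions solve it. The only real
difficulty is therefore to tell a large value from an infinite one. For this we
let the minimising player announce which clocks he intends to keep bounded, and
we ask only that he does not keep announcing a clock that grows forever. This is
a Streett condition. A finite-memory strategy for it keeps the announced clocks
below an explicit bound, which in turn bounds every finite value. The proof
relies on three textbook tools: model-checking games for the classical
$\mu$-calculus, clock regions, and finite-memory strategies in Streett games. It
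uses no result of \cite{FK12,BKL12,FGK10}, and it gives an exponential-time
algorithm.

The ingredients have a history. Initialised variables are turned into clocks in
\cite{HKPV98} and in \cite{FK12}. Reducing many-valued model checking to
two-valued checks is familiar for finite lattices \cite{BG04}, and counting
ticks of an extra clock is a standard device in timed games \cite{AFHMS03}.
Replacing boundedness by an $\omega$-regular condition and recovering a bound
from a finite memory is also a known method. It is used for prompt temporal
logic \cite{KPV09} and, in its imperfect-recall form, in \cite{BKL12}. Our
pumping step follows Boja\'nczyk's treatment of limitedness \cite{Boj15}, which
draws on \cite{CL08}. In the timed setting, the closest argument is that of
Main, Randour and Sproston for bounded window objectives \cite{MRS22}. Our
contribution is the game with announced clocks, and the observation that it
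suffices, together with threshold tests, for the whole theorem.

\head{Organisation.}
Section~\ref{sec:hybrid} recalls the systems and the logic and states the
theorem. Section~\ref{sec:threshold} constructs and solves a game $\calG_c$ for
each threshold $c$. Section~\ref{sec:bound} derives a bound on finite values
from a single game $\calH$. Section~\ref{sec:concl} puts these together as
follows.
\[
 \calK,\phi \;\leadsto\; \text{threshold games }\calG_c \;\leadsto\;
 \text{bound }B\text{ from }\calH \;\leadsto\; \text{binary search in }[-B,B].
\]

\section{Hybrid Systems and Their Logic}\label{sec:hybrid}

We work with the model of \cite{FK12}. Let
$\Rinf=\mathbb{R}\cup\{-\infty,\infty\}$, with $\sup\emptyset=-\infty$ and
$\inf\emptyset=\infty$. Since systems are inputs to an algorithm, all their
finite constants are rational. Numbers are written in binary.

\begin{defi}
A \emph{linear hybrid system} $\calK$ with variables $y_1,\dots,y_M$ consists of
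a finite set $V$ of locations, finitely many predicates $P_j:V\to\Rinf$, rates
$\delta_1,\dots,\delta_M:V\to\mathbb{Q}$, and finitely many \emph{rules}
$e=(v,I,\ol C,R,w)$. In a rule, $v,w\in V$ are the source and the target,
$I\subseteq[0,\infty)$ is an interval of delays, $\ol C=(C_1,\dots,C_M)$ is a
tuple of intervals, and $R\subseteq\{1,\dots,M\}$ is the reset set. The system
is \emph{initialised} if every rule satisfies $\delta_i(v)=\delta_i(w)$ for all
$i\notin R$.
\end{defi}

A rule is thus an edge together with one of its labels in the notation of
\cite{FK12}. Rates may be positive, negative or zero. The set of \emph{states}
is $S=V\times\mathbb{R}^M$. The rule $e$ is \emph{enabled} at $(v,\ol y)$ if
$y_i\in C_i$ for all $i$. In that case each delay $t\in I$ gives a
\emph{successor} $(w,\ol y')$, where $y_i'=0$ for $i\in R$ and
$y_i'=y_i+\delta_i(v)\,t$ for $i\notin R$. (Infinite delays are dealt with in
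Remark~\ref{rem:infinite}.)

\subsection{Formulae and Values}

\begin{defi}
Formulae of the \emph{quantitative $\mu$-calculus} are generated by
\[
 \phi ::= P_j \mid y_i \mid X \mid \neg\phi \mid \phi\lor\phi \mid
 \phi\land\phi \mid \Diamond\phi \mid \Box\phi \mid \mu X.\phi \mid \nu X.\phi,
\]
where a bound variable $X$ occurs only positively in the body of its binder.
Once its free fixed-point variables are interpreted, a formula denotes a
function $\sem\phi:S\to\Rinf$. At $(v,\ol y)$, the atoms $P_j$ and $y_i$ have
the values $P_j(v)$ and $y_i$. Negation changes the sign, $\lor$ and $\land$ are
maximum and minimum, $\Diamond$ and $\Box$ are supremum and infimum over all
successors, and $\mu$ and $\nu$ are the least and the greatest fixed point in
the pointwise order.
\end{defi}

We fix an initial location $v_0$ and, for a closed formula $\phi$, write
$\semk\phi$ for its value at $s_0=(v_0,\ol 0)$. The usual dualities hold because
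$r\mapsto -r$ reverses the order of $\Rinf$. So we may assume that negation
occurs only in the \emph{literals} $P_j,\neg P_j,y_i,\neg y_i$, and that no
variable is bound twice. We can now state the theorem of Fischer and Kaiser,
with the improved time bound.

\begin{thm}\label{thm:main}
There is an algorithm which, given an initialised linear hybrid system $\calK$
with rational constants, a closed formula $\phi$ and an integer $n>0$, decides
whether $\semk\phi=\infty$ and whether $\semk\phi=-\infty$, and in the remaining
case computes $r\in\mathbb{Q}$ with $|\semk\phi-r|<\frac1n$. It runs in
exponential time.
\end{thm}

Here and below, \emph{exponential} means at most $2^{p(\ell)}$, for a polynomial
$p$ and the length $\ell$ of the input.

\section{Threshold Games}\label{sec:threshold}

In this section we compare $\semk\phi$ with a rational number $c$. We first pass
to the classical $\mu$-calculus, then write its model-checking game in terms of
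clocks, and finally solve this game on regions.

Our games are played on graphs by \pzero{} (she) and \pone{} (he). A terminal
position has a prescribed winner, and a player who cannot move from any other
position loses. In a parity game, \pzero{} wins an infinite play if the least
priority that occurs infinitely often is even. To \emph{win a game} is to have a
winning strategy from its initial position.

\subsection{Cutting Values at a Threshold}

Regard each literal $l$ as an atomic proposition of its own, true at $s$ when
$\sem l(s)>c$. Let $\|\phi\|_c\subseteq S$ be the set defined by $\phi$ under
the classical semantics with these propositions.

\begin{lem}\label{lem:cut}
If $s\in\|\phi\|_c$ then $\sem\phi(s)\ge c$, and if $s\notin\|\phi\|_c$ then
$\sem\phi(s)\le c$.
\end{lem}

\begin{proof}
Say that a set $U\subseteq S$ \emph{fits} a function $f:S\to\Rinf$ if $f\ge c$
on $U$ and $f\le c$ outside $U$. If $U_j$ fits $f_j$ for every $j$ in some index
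set, then $\bigcup_j U_j$ fits $\sup_j f_j$ and $\bigcap_j U_j$ fits
$\inf_j f_j$. We show by induction on $\psi$ that $\|\psi\|_c$ fits $\sem\psi$
whenever the two interpretations of each free variable fit.

This is clear for literals and variables. The observation above covers $\lor$
and $\land$, and the same reasoning over the successors of a state covers
$\Diamond$ and $\Box$. For $\mu X.\theta$, compute the two fixed points by
transfinite iteration from $\emptyset$ and from $-\infty$. Corresponding stages
fit: at successor ordinals by the induction hypothesis for $\theta$, and at
limits by the observation. Hence the fixed points fit. The case of $\nu$ is
dual.
\end{proof}

To test whether $s_0\in\|\phi\|_c$ we use the classical game. Give each
fixed-point variable a priority $\Omega(X)$, odd for $\mu$ and even for $\nu$,
such that variables bound further inside have larger priorities. All these can
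be kept below $2d$ for some $d=O(|\phi|)$.

\begin{fact}[\cite{EJ91,Sti95}; see \cite{GTW02}]\label{fact:mc}
On an arbitrary transition system, consider the following parity game with
positions $(\psi,s)$. \pzero{} chooses a disjunct at $\lor$ and a successor at
$\Diamond$, and \pone{} does likewise at $\land$ and $\Box$. A fixed-point
formula and its variable both lead to the body of that formula. A literal is won
by \pzero{} exactly if it is true. Positions $(X,s)$ have priority $\Omega(X)$,
and all others have larger priorities. Then \pzero{} wins from $(\phi,s)$ if
$\phi$ holds at $s$, and \pone{} wins otherwise.
\end{fact}

\subsection{Playing with Clocks}

Let the clock $x_i$ measure the time since $y_i$ was last reset, or since the
start if it has not been reset. For a valuation $x$ of the clocks, put
\[
 \st(v,x)=\bigl(v,\ \delta_1(v)\,x_1,\dots,\delta_M(v)\,x_M\bigr).
\]
We write $x+t$ for adding $t$ to all clocks, and $x[R:=0]$ for resetting the
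clocks $x_i$ with $i\in R$. Since $\calK$ is initialised, an enabled rule
$(v,I,\ol C,R,w)$ with delay $t$ leads
\begin{equation}\label{eq:clock}
 \text{from}\quad \st(v,x) \quad\text{to}\quad \st\bigl(w,(x+t)[R:=0]\bigr).
\end{equation}
Indeed, for $i\notin R$ we have
$\delta_i(v)x_i+\delta_i(v)t=\delta_i(w)(x_i+t)$.

From now on a valuation $x$ includes two more clocks. The clock $u$ measures the
current delay, and the clock $z\in[0,1]$ divides time into units. The
\emph{threshold game} $\calG_c$ is the following parity game.

\head{Positions.}
There is a position $(\psi,v,x)$ for each subformula $\psi$ of $\phi$, location
$v$ and valuation $x$. If $\psi$ begins with $\Diamond$ or $\Box$, there is also
a \emph{waiting position} $(\psi,e,x)$ for each rule $e$. A position belongs to
\pone{} if $\psi$ is a conjunction or begins with $\Box$, and to \pzero{}
otherwise. The initial position is $(\phi,v_0,\ol0)$.

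\head{Moves.}
At $\lor$, $\land$, $\mu$, $\nu$ and variables, the moves are those of
Fact~\ref{fact:mc} and leave $v$ and $x$ unchanged. If $\psi$ is
$\Diamond\theta$ or $\Box\theta$, the owner of $(\psi,v,x)$ picks a rule
$e=(v,I,\ol C,R,w)$ enabled at $\st(v,x)$ and moves to $(\psi,e,x[u:=0])$. From
a waiting position $(\psi,e,x)$ the owner may
\begin{itemize}
\item \emph{wait}: move to $(\psi,e,x+t)$, for any $t\ge0$ with $z+t\le1$;
\item \emph{tick}: move to $(\psi,e,x[z:=0])$, if $z=1$;
\item \emph{fire}: move to $(\theta,w,x[R:=0])$, if $u\in I$.
\end{itemize}
The \emph{reset set} of a firing move is $R$, and that of any other move is
empty.

\head{Payoffs.}
For a literal $l$, the position $(l,v,x)$ is terminal and has the \emph{payoff}
$\sem l(\st(v,x))$. \pzero{} wins there if the payoff exceeds $c$, and \pone{}
wins otherwise. Nothing else in the game depends on $c$.

\head{Priorities.}
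A position $(X,v,x)$ has priority $\Omega(X)$. Every other position has priority
$2d+1$ if it belongs to \pzero, and $2d$ if it belongs to \pone.

\begin{lem}\label{lem:threshold}
One of the players wins $\calG_c$. If it is \pzero{} then $\semk\phi\ge c$, and
if it is \pone{} then $\semk\phi\le c$.
\end{lem}

\begin{proof}
Compare $\calG_c$ with the game of Fact~\ref{fact:mc} for $\|\phi\|_c$. In
$\calG_c$, the choice of a successor is spread over several moves of the same
player. By \eqref{eq:clock}, a sequence of such moves that ends by firing leads
to a successor of $\st(v,x)$. Every successor can be obtained in this way, by
splitting its delay at the finitely many moments when $z$ reaches $1$. A player
who never fires loses, by the choice of the priorities $2d$ and $2d+1$. All
other infinite plays visit variables infinitely often and are decided by
$\Omega$. So a winning strategy in the classical game yields one for the same
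player in $\calG_c$. Hence \pzero{} wins $\calG_c$ if $s_0\in\|\phi\|_c$, and
\pone{} wins otherwise. Now apply Lemma~\ref{lem:cut}.
\end{proof}

\subsection{Solving Threshold Games}

We need the region construction in its standard form.

\begin{fact}[\cite{AD94}]\label{fact:regions}
Let $\Gamma$ be a finite set of rationals with a common denominator $q$ and with
absolute values at most $K\in\mathbb{N}$. There is an equivalence $\approx$ on
the valuations of $m$ clocks, with at most $m!\,2^m(2qK+2)^m$ classes, such that
whenever $x\approx x'$:
\begin{enumerate}
\item each clock compares with each number in $\Gamma$ in the same way in $x$
and in $x'$;
\item resetting the same clocks in $x$ and in $x'$ gives equivalent valuations;
\item for every $t\ge0$ there is $t'\ge0$ with $x+t\approx x'+t'$.
\end{enumerate}
The classes, and the effect of resets and delays on them, can be computed in
time polynomial in this bound.
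\end{fact}

Take $m=M+2$. Let $\Gamma$ contain $1$, the finite endpoints of the delay
intervals, and all numbers $\gamma/\delta_i(v)$, where $\delta_i(v)\ne0$ and
$\gamma$ is $\pm c$ or a finite endpoint of some $C_i$. Call two positions
\emph{equivalent} if they differ only in their valuations and these are related
by $\approx$.

By (1), equivalent terminal positions have the same winner. By (1)--(3), a move
from one position is matched from any equivalent position by a move of the same
kind, with the same reset set and an equivalent target. The classes therefore
form a finite game, the \emph{quotient}, whose moves retain their kinds and
reset sets. A player can \emph{follow} a strategy of the quotient in $\calG_c$
by always choosing a matching move. The resulting plays project to plays
consistent with that strategy, and have the same winners as their projections.
As the quotient is determined, it has the same winner as $\calG_c$.

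\begin{lem}\label{lem:solve}
Given $\calK$, $\phi$ and $c\in\mathbb{Q}$, the quotient of $\calG_c$ has
exponential size, and the winner of $\calG_c$ can be found in exponential time.
\end{lem}

\begin{proof}
The set $\Gamma$ consists of polynomially many numbers of polynomial length, so
$q$ and $K$ can be chosen of polynomial length. Hence the quotient has
exponential size and can be built in exponential time. It has $O(d)$ priorities,
and a parity game of size $g$ with $O(d)$ priorities is solved in time
$g^{O(d)}$ \cite{Zie98}.
\end{proof}

\section{Bounding Finite Values}\label{sec:bound}

In this section we find a number $B$ such that \pone{} wins $\calG_B$ as soon as
he wins some $\calG_c$. The link between the two is a game which mentions no
threshold.

Let $a\ge1$ be an integer that bounds all $|\delta_i(v)|$ and all finite
$|P_j(v)|$. The payoff at $(l,v,x)$ has the form $\pm P_j(v)$ or $\alpha x_i$
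with $\alpha=\pm\delta_i(v)$. We say that the position \emph{reads $x_i$} if the
second case applies and $\alpha>0$. A terminal position that reads no clock has
payoff $\infty$ or at most $a$.

\subsection{Watching Clocks}

\begin{defi}
The game $\calH$ is played like the threshold games, except that \pone{} also
maintains a set $L\subseteq\{1,\dots,M\}$. We call $x_i$ \emph{watched} if
$i\in L$. Initially $L=\{1,\dots,M\}$. After each move, with reset set $R$, he
makes an extra move that replaces $L$ by any subset of $L\cup R$.

\pone{} wins at a terminal position that reads a clock exactly if this clock is
watched, and at any other terminal position exactly if the payoff is not
$\infty$. He wins an infinite play exactly if he wins the underlying play under
the parity condition and, in addition,
\begin{itemize}
\item[$(*)$] if there are infinitely many ticks, then each of $x_1,\dots,x_M$ is
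infinitely often reset or unwatched.
\end{itemize}
\end{defi}

So \pone{} may stop watching a clock at any time, but he can resume only when it
is reset.

\begin{exa}
Take one location, two variables of rate $1$, and a single unconstrained loop
with delay $1$ that resets only $y_1$. The formula $\mu X.(\Diamond X\lor y_1)$
has value $0$, and \pone{} wins $\calH$ by watching each clock while it is at
most $1$. The formula $\mu X.(\Diamond X\lor y_2)$ has value $\infty$, and here
he loses. \pzero{} repeats the loop as long as $x_2$ is watched. If this goes on
forever then $(*)$ fails, and otherwise she wins by moving to $y_2$.
\end{exa}

\begin{lem}\label{lem:toH}
If \pone{} wins $\calG_c$ for some $c$, then he wins $\calH$.
\end{lem}

\begin{proof}
Choose $T\ge0$ with $|\delta_i(v)|\,T\ge c$ for all non-zero rates. \pone{}
plays his winning strategy for $\calG_c$ and keeps $L=\{i: x_i\le T\}$. This is
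legal, since a clock decreases only when it is reset.

If the play reaches a terminal position, the payoff is at most $c$ and so is not
$\infty$. If this position reads $x_i$, then $\alpha x_i\le c\le\alpha T$ with
$\alpha>0$, so $x_i$ is watched. If the play is infinite, he wins under the
parity condition. One unit of time passes between consecutive ticks. So if there
are infinitely many ticks, a clock that is reset only finitely often eventually
stays above $T$ and is unwatched from then on. This gives $(*)$.
\end{proof}

\subsection{Pumping a Finite-Memory Strategy}

A \emph{Streett condition} with $k$ pairs is given by sets of moves
$A_1,D_1,\dots,A_k,D_k$. An infinite play satisfies it if, for every $j$ such
that $A_j$ is used infinitely often, $D_j$ is also used infinitely often.

\begin{fact}[\cite{DJW97,PP06}]\label{fact:streett}
A game on a finite graph in which \pone{} has to satisfy a Streett condition
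with $k\ge1$ pairs is determined. If \pone{} wins, then he has a winning
strategy with at most $k!$ memory states.
\end{fact}

This is usually stated for sets of positions in graphs without dead ends. Our
form follows by subdividing moves and adding loops at dead ends.

The condition of $\calH$ is a Streett condition with $k=M+d+1$ pairs, each made
of moves of the underlying game. For each even priority $p\le2d$, pair the moves
from positions of priority $p$ with the moves from positions of smaller
priority. For each $i\le M$, pair the ticks with the moves that reset $x_i$ or
are made while $x_i$ is unwatched. Let $Q$ be the set of positions of the
quotient of $\calG_0$, and put
\[
 N=|Q|\cdot 2^M\cdot k!,\qquad B_\phi=a\,(N+1).
\]

\begin{lem}\label{lem:fromH}
If \pone{} wins $\calH$, then he wins $\calG_{B_\phi}$.
\end{lem}

\begin{proof}
The equivalence on the positions of $\calG_0$ extends to $\calH$ by keeping the
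set of watched clocks unchanged. Matching moves agree on ticks and reset sets,
and the winner at a terminal position of $\calH$ does not depend on the
valuation. So, as before, $\calH$ has a finite quotient whose strategies can be
followed in $\calH$. This quotient is determined by Fact~\ref{fact:streett}, so
\pone{} wins it, and he has a winning strategy $\rho$ with at most $k!$ memory
states. Let him follow $\rho$ in $\calH$.

We claim that a watched clock never exceeds $N+1$. Suppose that at some point
$x_i$ is watched and $x_i>N+1$. Consider the part of the play since the last
reset of $x_i$, or since the start if there was none. The clock $x_i$ is watched
throughout this part, because $i$ can enter $L$ only at a reset. A part with $h$
ticks lasts at most $h+1$ time units, so this one contains more than $N$ ticks.
Two of them are made with the same class in $Q$, the same set $L$ and the same
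memory state. The segment from the first of these up to the second is a cycle in
the quotient that also restores the memory state. It contains a tick, does not
reset $x_i$, and has $x_i$ watched throughout. Repeating it forever gives a play
of the quotient that is consistent with $\rho$ and violates $(*)$. This
contradiction proves the claim.

Now let \pone{} use the same strategy in $\calG_{B_\phi}$, keeping track of $L$
privately. He is never stuck, and he wins all infinite plays. If a play ends by
reading a clock, then this clock is watched, so the payoff is at most $a(N+1)$.
At any other terminal position reached, the payoff is not $\infty$ and hence is
at most $a$.
\end{proof}

\begin{prop}\label{prop:bound}
One can compute in exponential time an integer $B$ of polynomial length such
that $\semk\phi\in[-B,B]\cup\{-\infty,\infty\}$.
\end{prop}

\begin{proof}
Suppose that $\semk\phi$ is finite, and take a rational $c>\semk\phi$. By
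Lemma~\ref{lem:threshold}, \pone{} wins $\calG_c$. By Lemmas~\ref{lem:toH}
and~\ref{lem:fromH} he wins $\calG_{B_\phi}$, so $\semk\phi\le B_\phi$ by
Lemma~\ref{lem:threshold} again. The same argument for the negation normal form
of $\neg\phi$ gives $-\semk\phi\le B_{\neg\phi}$. Put
$B=\max(B_\phi,B_{\neg\phi})$. By Lemma~\ref{lem:solve}, $|Q|$ is exponential
and can be computed in exponential time. The factors $a$, $2^M$ and $k!$ are
exponential too.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

It remains to assemble the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $B$ from Proposition~\ref{prop:bound}, and solve $\calG_{B+1}$ and
$\calG_{-B-1}$. By Lemma~\ref{lem:threshold} and the choice of $B$, the value is
$\infty$ exactly if \pzero{} wins the first game, and $-\infty$ exactly if
\pone{} wins the second.

Otherwise the value lies in $[-B,B]$. Solve $\calG_c$ for the midpoint $c$ of
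the current interval, and keep the closed upper half if \pzero{} wins and the
closed lower half if \pone{} wins. By Lemma~\ref{lem:threshold} the value stays
in the interval. After $\lceil\log_2(2Bn)\rceil$ rounds its length is at most
$\frac1n$, and we return its midpoint. We have solved polynomially many games,
with thresholds of polynomial length, so by Lemma~\ref{lem:solve} the total time
is exponential.
\end{proof}

\begin{rem}\label{rem:infinite}
The definitions in \cite{FK12} can be read as also allowing the delay $\infty$,
which makes every non-reset variable of non-zero rate infinite. This case
reduces to ours. Record in the location which variables are infinite; their
signs are those of their rates. Constraints on them can then be evaluated in
advance, and an infinite delay becomes a rule with delay $0$ that updates the
record. In the formula, replace $y_i$ by $(y_i\land P_i^-)\lor P_i^+$. The new
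predicate $P_i^-$ is $-\infty$ where $y_i$ is recorded as $-\infty$, and
$\infty$ elsewhere. Dually, $P_i^+$ is $\infty$ where $y_i$ is recorded as
$\infty$, and $-\infty$ elsewhere. The numbers of locations and rules grow by a
factor of at most $2^{M+1}$, while the regions stay the same. All bounds
therefore remain exponential.
\end{rem}

Exponential time matches the following lower bound, which answers the complexity
question of \cite{FK12} for the problem in Theorem~\ref{thm:main}.

\begin{prop}
For initialised linear hybrid systems with rational constants in binary,
deciding whether $\semk\phi=\infty$ is \textsc{Exptime}-complete. It is already
hard for one variable and the fixed formula $\mu X.\Diamond\Box X$.
\end{prop}

\begin{proof}
Membership is part of Theorem~\ref{thm:main}. For hardness we use
\emph{countdown games}. Such a game is given by a finite graph whose edges have
positive integer durations, an initial vertex, and a target $b$, with all
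numbers in binary. In each round the first player names the duration of some
edge leaving the current vertex, and the second player picks such an edge of
that duration. Deciding whether the first player can force the total duration to
become exactly $b$ is \textsc{Exptime}-complete \cite{JLS08}.

Take one variable $y$ of rate $1$ that is never reset. For each edge from $v$ to
$w$ of duration $t$, add a rule from $v$ to a location $(v,t)$ with delay $t$,
and a rule from $(v,t)$ to $w$ with delay $0$. From each vertex $v$, add a rule
with constraint $y=b$ and delay $0$ to a new location without outgoing rules.
The formula $\mu X.\Diamond\Box X$ takes only the values $\pm\infty$. It has
value $\infty$ exactly if the first player can force the play into the new
location, that is, if she wins the countdown game.
\end{proof}

Our algorithm only approximates a finite value. Whether this value can be
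computed exactly, which is also asked in \cite{FK12}, is not settled here. The
threshold games may be a convenient starting point: the value is the supremum of
those $c$ for which \pzero{} wins $\calG_c$, and $c$ affects only the terminal
positions.

\begin{thebibliography}{99}

\bibitem{AFHMS03}
L.~de Alfaro, M.~Faella, T.~A. Henzinger, R.~Majumdar and M.~Stoelinga.
The element of surprise in timed games. In \emph{CONCUR}, 2003.

\bibitem{AD94}
R.~Alur and D.~L. Dill. A theory of timed automata.
\emph{Theoretical Computer Science} 126(2):183--235, 1994.

\bibitem{BKL12}
D.~Berwanger, {\L}.~Kaiser and S.~Le{\ss}enich. Solving counter parity games.
In \emph{MFCS}, LNCS 7464, pages 160--171, 2012.

\bibitem{Boj15}
M.~Boja\'nczyk. Star height via games. In \emph{LICS}, 2015. Extended version:
arXiv:1708.03603.

\bibitem{BG04}
G.~Bruns and P.~Godefroid. Model checking with multi-valued logics.
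In \emph{ICALP}, 2004.

\bibitem{CL08}
T.~Colcombet and C.~L\"oding. The nesting-depth of disjunctive $\mu$-calculus
for tree languages and the limitedness problem. In \emph{CSL}, pages 416--430,
2008.

\bibitem{DJW97}
S.~Dziembowski, M.~Jurdzi\'nski and I.~Walukiewicz. How much memory is needed to
win infinite games? In \emph{LICS}, 1997.

\bibitem{EJ91}
E.~A. Emerson and C.~S. Jutla. Tree automata, mu-calculus and determinacy.
In \emph{FOCS}, 1991.

\bibitem{FGK10}
D.~Fischer, E.~Gr\"adel and {\L}.~Kaiser. Model checking games for the
quantitative $\mu$-calculus. \emph{Theory of Computing Systems} 47(3):696--719,
2010.

\bibitem{FK12}
D.~Fischer and {\L}.~Kaiser. Model checking the quantitative $\mu$-calculus on
linear hybrid systems. \emph{Logical Methods in Computer Science} 8(3:21), 2012.
arXiv:1209.1738.

\bibitem{GTW02}
E.~Gr\"adel, W.~Thomas and T.~Wilke, editors. \emph{Automata, Logics, and
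Infinite Games}. LNCS 2500, Springer, 2002.

\bibitem{HKPV98}
T.~A. Henzinger, P.~W. Kopke, A.~Puri and P.~Varaiya. What's decidable about
hybrid automata? \emph{Journal of Computer and System Sciences} 57(1):94--124,
1998.

\bibitem{JLS08}
M.~Jurdzi\'nski, F.~Laroussinie and J.~Sproston. Model checking probabilistic
timed automata with one or two clocks. \emph{Logical Methods in Computer
Science} 4(3), 2008. arXiv:0809.0060.

\bibitem{KPV09}
O.~Kupferman, N.~Piterman and M.~Y. Vardi. From liveness to promptness.
\emph{Formal Methods in System Design} 34(2):83--103, 2009.

\bibitem{MRS22}
J.~C.~A. Main, M.~Randour and J.~Sproston. Timed games with bounded window
parity objectives. arXiv:2205.04197, 2022.

\bibitem{PP06}
N.~Piterman and A.~Pnueli. Faster solutions of Rabin and Streett games.
In \emph{LICS}, 2006.

\bibitem{Sti95}
C.~Stirling. Local model checking games. In \emph{CONCUR}, 1995.

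\bibitem{Zie98}
W.~Zielonka. Infinite games on finitely coloured graphs with applications to
automata on infinite trees. \emph{Theoretical Computer Science} 200:135--183,
1998.

\end{thebibliography}

\end{document}
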